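# A square-root law for optimal vehicle dispatching under changing demand

Claude

*Autonomous unpublished manuscript*

## Abstract

When a ride-sharing platform with a continuum of drivers prices each route separately, its optimal dispatching plan solves a concave flow problem over time. We ask how quickly this plan can change when demand changes slowly. The usual sensitivity bounds depend on the curvature of the objective, and idling, empty driving and ironing all make that curvature vanish.

We prove a bound that needs no curvature. Suppose that drivers can occupy $n$ positions between consecutive periods, let $L=\operatorname{lcm}(1,\dots,n)$, and break ties among optimal plans by least squares. If the demand response curves move by at most $\delta$ in total per period, then the optimal flows of periods $\tau$ and $\tau+L$ differ by $O_n(\sqrt\delta+1/d)$, where $d$ is the distance from $\tau$ to the nearer end of the horizon. The constant is exponential in $n$. It does not depend on the rewards, the discount factor, the horizon or the size of the network within a period. Both exponents and the lag $L$ are best possible. For $M$ indivisible drivers in a static environment, some optimal finite-horizon plan is exactly $L$-periodic outside its first and last $O_n(M)$ periods.

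## 1 Introduction

Every ride earns a fare and also moves a driver, so today's prices determine tomorrow's supply. Chen, Shen, Tang and Zuo [1] showed that, with randomized route prices and non-atomic drivers, the resulting planning problem is a convex program. For static environments they also showed that a stable scheme, which holds the driver distribution fixed, earns as much on average as the optimal stationary policy of any discretization.

These results leave open how the optimal plan itself behaves. A platform starts from a given distribution, has a finite horizon or discounts the future, and faces demand that drifts. It would like to know whether nearly constant demand leads to a nearly constant plan.

For general concave dynamic programs it does not: with heavy discounting, optimal paths can be chaotic in a constant environment [2]. The standard positive results use curvature, but here idling and empty driving have linear rewards, and ironing creates further linear pieces. The optimal plan also looks ahead, so an event far in the future can alter what it does today.

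### 1.1 Our contribution

We show that the flow structure alone limits how fast the plan changes. Let $q_\tau$ be the flows of period $\tau$ in the least-squares optimal plan. Suppose that $W\ge L$ and that the periods $\tau-W,\dots,\tau+W$ lie within the horizon. For arbitrary continuous concave edge rewards and any discount factor in $(0,1]$, we prove

$$\|q_{\tau+L}-q_\tau\|\le \frac{3200\,n^2L^5}{W}+10L\cdot\operatorname{Var}(\tau-W,\tau+W)$$

(Theorem 3.1). Here $\operatorname{Var}$ is the total movement of the demand response curves inside the window. The bound does not involve anything outside the window.

In a static environment this gives the rate $O_n(1/d)$ at distance $d$ from the ends of the horizon. For indivisible drivers it gives exact periodicity, apart from transients linear in the fleet size (Section 4). Under a drift of $\delta$ per period it gives $O_n(\sqrt\delta+1/d)$ (Section 5). Section 6 shows that the two exponents, the linear transient and the lag cannot be improved.

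The proof compares two periods through a quantity that we call their *flux*. The flux is nearly monotone when both periods advance together, so a large change in the plan leaves a trace for a long time. The main step shows that the flux is also nearly additive over consecutive time intervals. A lasting trace would therefore add up to more than the whole fleet.

### 1.2 Related work

Route prices and the marginal values of drivers are central to [1] and to the work of Ma, Fang and Parkes [3]. Yu and Ma [4] prove convergence of a week-by-week price adjustment in a stationary market. Their result concerns an adjustment procedure, whereas ours concerns the time path of the exact optimum.

Turnpike theory studies when optimal paths stay near a steady state; see [5, 6] and the survey [7]. Shin, Anitescu and Zavala [8] prove exponential decay of sensitivity in graph-structured programs, which covers time-varying data. Their rates rest on second-order conditions and depend on the conditioning of the problem.

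For network flows, the ripple theorem of Granot and Veinott [9] bounds the effect of a perturbation without curvature, but supplies no rate of decay in time. Orlin [10] solves stationary convex dynamic flows under the average-cost criterion. Schlöter and Weismantel [11] show that maximum minimum-cost flows over time have optimal solutions with a repeated structure when the horizon is large. These last two papers treat data that are constant in time.

The number $L$ comes from nonlinear Perron–Frobenius theory. Akcoglu and Krengel [12] proved that bounded orbits of $\ell_1$-nonexpansive maps are asymptotically periodic. Scheutzow [13] showed that the period divides $L$ for such maps of $\mathbb R^n_+$ that fix the origin; see also [14]. Our setting differs in that (i) the plan solves a two-point boundary problem, (ii) the environment varies, and (iii) we obtain a uniform rate.

Several ingredients of our proof are borrowed. The pigeonhole step in Lemma 3.4 follows the idea behind Scheutzow's bound. Lemma 3.3(b) is a discrete analogue of Kruzhkov's comparison of two solutions [15]. The decomposition along a chain of sets is the one underlying the Lovász extension [16]. The weighted maximum at the end of Section 3 is a standard device for interior elliptic estimates.

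## 2 Model

We use the flow formulation of [1], written so that one period can be a single time step or an entire day. Periods are numbered $k=0,\dots,T-1$.

**Geography.** Between periods, each driver occupies a position in a set $V$ of size $n\ge2$. A period is described by a finite directed acyclic graph $G$ with edge set $E$, possibly with parallel edges. Its nodes are:

- the positions $v\in V$, which have no incoming edges;
- their copies $v'\in V'$, which have no outgoing edges;
- any number of internal nodes.

An edge represents a ride, an empty move or waiting. Throughout, $L=\operatorname{lcm}(1,\dots,n)$, so $L\ge n\ge 2$.

**Drivers.** The fleet has mass one and a given initial distribution $w_0$. A *plan* assigns flows $q_k(e)\in[0,u_k(e)]$, where the capacities $u_k(e)$ are finite. Flow is conserved at internal nodes, and

$$\sum_{e\in \mathrm{OUT}(v)}q_k(e)=w_k(v),\qquad \sum_{e\in \mathrm{IN}(v')}q_k(e)=w_{k+1}(v).$$

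The final distribution $w_T$ may be free or prescribed. We assume that a plan exists.

We measure differences of flows by

$$\|z\|=\max_{s}\sum_{e\in\mathrm{OUT}(s)}|z(e)|,$$

where $s$ ranges over the nodes of $G$. Since $G$ is acyclic, at most one unit passes through any node. Hence

$$\|q_k-q_j\|\le2,\qquad \|w_k-w_j\|_1\le n\|q_k-q_j\|. \tag{2.1}$$

**Design objectives.** The reward $g_k(\cdot|e)$ is continuous and concave on $[0,u_k(e)]$. For a discount factor $\beta\in(0,1]$, the platform solves

$$\text{maximize}\quad\sum_k\beta^k\sum_{e\in E}g_k(q_k(e)|e)\quad\text{over all plans.}$$

We allow $T=\infty$ if $\beta<1$ and the rewards are uniformly bounded.

The convex program of [1] is the case with $\beta=1$, no internal nodes and the ironed objectives as rewards. There $V$ includes the virtual nodes that reduce all travel times to one, and idling is an edge $(v,v')$ with reward zero.

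Some rule for ties is necessary, since every plan is optimal when all rewards vanish. The *canonical plan* is the optimal plan that minimizes $\sum_k\beta^k\sum_e q_k(e)^2$. It exists and is unique, because the optimal plans form a convex set that is compact in the product topology. A unique optimum is automatically canonical.

**Static and dynamic environments.** The *response* of edge $e$ to a charge $\xi\in\mathbb R$ per driver is the interval

$$Q_k(\xi|e)=\operatorname*{arg\,max}_{0\le z\le u_k(e)}\big(g_k(z|e)-\xi z\big).$$

It is monotone: if $\xi>\xi'$, then no element of $Q_k(\xi|e)$ exceeds an element of $Q_k(\xi'|e)$. With $d_H$ the Hausdorff distance, define the *drift*

$$\delta_k(e)=\sup_\xi d_H\big(Q_k(\xi|e),Q_{k+1}(\xi|e)\big),\qquad \delta_k=\sum_e\delta_k(e).$$

For $j<k$, put $\operatorname{Var}(j,k|e)=\sum_{i=j}^{k-1}\delta_i(e)$ and $\operatorname{Var}(j,k)=\sum_{i=j}^{k-1}\delta_i$.

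Two cases explain this definition. In both, driving costs are the same in every period, and empty moves have their own edges, which have zero drift.

- *Revenue.* Suppose that a route has request volume $\lambda_k$ and a fixed value distribution. Its ironed revenue has the form $\lambda_k R(z/\lambda_k)$, so $\delta_k(e)\le|\lambda_{k+1}-\lambda_k|$.
- *Welfare.* Let $D_k(p)$ be the mass of requests with value at least $p$, and let $c$ be the cost. The endpoints of $Q_k(\xi|e)$ are the one-sided limits of $D_k$ at $\xi+c$, so $\delta_k(e)\le\sup_p|D_{k+1}(p)-D_k(p)|$.

The environment is *static* if rewards and capacities do not depend on $k$. When a period is a day, this still permits any pattern of demand within the day.

### 2.1 Reducing the horizon

**Observation 2.1.** *The restriction of the canonical plan to periods $a,\dots,b$ is the canonical plan of the problem on those periods with $w_a$ and $w_{b+1}$ prescribed.*

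Indeed, a better segment, or an equally good one with a smaller weighted sum of squares, could be substituted into the full plan. In Section 3 we may therefore assume that $T$ is finite and $w_T$ is prescribed.

## 3 Problem Analysis

Let $q$ be the canonical plan, and write

$$y_k=\|q_{k+L}-q_k\|,\qquad C_n=3200\,n^2L^5.$$

**Theorem 3.1.** *For all integers $\tau$ and $W\ge L$ with $0\le\tau-W$ and $\tau+W<T$, the canonical plan satisfies*

$$y_\tau\le \frac{C_n}{W}+10L\operatorname{Var}(\tau-W,\tau+W).$$

We prove the theorem after four lemmas.

### 3.1 Values of drivers

Ordinary dual variables cannot distinguish two flows in the same linear piece of a reward. We use a substitute that can.

A *valuation* consists of numbers $\mu_k(x)$ for the nodes $x$ of $G$ and $0\le k<T$, together with numbers $\mu_T(v)$ for $v\in V$, with the following two properties.

1. $\mu_k(v')=\beta\mu_{k+1}(v)$ for all $v\in V$ and $k<T$.
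2. If $j<k<T$, $e=(s,t)$ and $|q_k(e)-q_j(e)|>\operatorname{Var}(j,k|e)$, then
$$\big(\mu_k(t)-\mu_j(t)\big)-\big(\mu_k(s)-\mu_j(s)\big)$$
is nonzero and has the sign of $q_k(e)-q_j(e)$.

**Lemma 3.2 (Valuations).** *A valuation exists. Moreover, given a valuation, periods $j<k<T$ and $c\in\mathbb R$, there is another valuation in which $\mu_k(x)-\mu_j(x)$ is increased by $c$ at every node $x$.*

*Proof.* For $\eta>0$, let $q^\eta$ be the unique optimal plan for the rewards $g_k(z|e)-\eta z^2/2$. Every limit point of $q^\eta$ as $\eta\to0$ is optimal for the original rewards and has weighted sum of squares at most that of $q$. Hence $q^\eta\to q$.

Glue $T$ copies of $G$, identifying $v'$ in copy $k$ with $v$ in copy $k+1$. The *excess* at a node is its outflow minus its inflow minus its prescribed supply. The supply is $w_0(v)$ at the start, $-w_T(v)$ at the end, and zero elsewhere.

Keep the capacity constraints, drop conservation, and subtract $\frac1{2\varepsilon}\sum(\text{excess})^2$ from the regularized objective. Let $\tilde q$ be the maximizer. As $\varepsilon\to0$ with $\eta$ fixed, its excesses tend to zero, while its regularized reward is at least that of $q^\eta$. Hence $\tilde q\to q^\eta$.

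We can therefore choose $\eta$ and $\varepsilon$ so that each of the finitely many strict inequalities $\pm(q_k(e)-q_j(e))>\operatorname{Var}(j,k|e)$ satisfied by $q$ is also satisfied by $\tilde q$.

Let $\mu_k(x)$ be $\beta^{-k}/\varepsilon$ times the excess at $x$ in copy $k$, and let $\mu_T(v)=\mu_{T-1}(v')/\beta$. Property 1 holds by the gluing. Fix $e=(s,t)$ and put $\xi_k=\mu_k(s)-\mu_k(t)$. Linearizing the quadratic terms at the maximizer gives

$$\tilde q_k(e)\in Q_k\big(\xi_k+\eta\tilde q_k(e)\,\big|\,e\big).$$

Suppose that $\tilde q_k(e)-\tilde q_j(e)>\operatorname{Var}(j,k|e)$ and $\xi_k\ge\xi_j$. Then $\xi=\xi_k+\eta\tilde q_k(e)$ exceeds $\xi_j+\eta\tilde q_j(e)$. The set $Q_j(\xi|e)$ contains a point within $\operatorname{Var}(j,k|e)$ of $\tilde q_k(e)$, and this point exceeds $\tilde q_j(e)$. That contradicts the monotonicity of $Q_j$, so $\xi_k<\xi_j$. The opposite sign is symmetric, and Property 2 follows.

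For the second assertion, put $b_i=\beta^{-1}+\dots+\beta^{-i}$, so that $b_0=0$ and $\beta b_{i+1}=b_i+1$. Add $\gamma b_i$ to $\mu_i(x)$ for $x\notin V'$, and add $\gamma(b_i+1)$ for $x\in V'$. Both properties are preserved. Take $\gamma=c/(b_k-b_j)$. ∎

### 3.2 The flux between two periods

Fix a valuation. For $j<k$, let $\chi_{jk}(x)$ be $1$ if $\mu_k(x)>\mu_j(x)$ and $0$ otherwise. Property 1 gives $\chi_{jk}(v')=\chi_{j+1,k+1}(v)$. Define the *flux* and the *crossing weight* by

$$J(j,k)=\sum_{v\in V}\chi_{jk}(v)\big(w_k(v)-w_j(v)\big),\qquad
\Delta(j,k)=\sum_{\substack{e=(s,t)\\ \chi_{jk}(s)\ne\chi_{jk}(t)}}|q_k(e)-q_j(e)|.$$

**Lemma 3.3 (Near monotonicity).** *Let $j<k<T$.*

*(a) For every valuation, $|J(j,k)|\le\frac12\|w_k-w_j\|_1\le1$.*

*(b) For every valuation, $J(j+1,k+1)-J(j,k)\ge\Delta(j,k)-2\operatorname{Var}(j,k)$.*

*(c) For some valuation, $\Delta(j,k)\ge\frac12\|q_k-q_j\|-\operatorname{Var}(j,k)$.*

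*Proof.* Part (a) holds because $w_j$ and $w_k$ are probability vectors.

For (b), put $z=q_k-q_j$. Conservation at internal nodes gives

$$J(j+1,k+1)-J(j,k)=\sum_{e=(s,t)}\big(\chi_{jk}(t)-\chi_{jk}(s)\big)z(e).$$

Consider an edge with $\chi_{jk}(s)\ne\chi_{jk}(t)$. If $|z(e)|>\operatorname{Var}(j,k|e)$, its term equals $|z(e)|$ by Property 2. Otherwise its term is at least $-|z(e)|\ge|z(e)|-2\operatorname{Var}(j,k|e)$. Summing proves (b).

For (c), start with any valuation and put $\psi=\mu_k-\mu_j$. Choose a node $s$ and a sign $\sigma$ such that the edges leaving $s$ with $\sigma z(e)>0$ have $\sum|z(e)|\ge\|z\|/2$. Discard those with $|z(e)|\le\operatorname{Var}(j,k|e)$, which loses at most $\operatorname{Var}(j,k)$.

Every remaining edge $(s,t)$ has $\sigma(\psi(t)-\psi(s))>0$. So some number $c$ strictly separates $\psi(s)$ from all these values $\psi(t)$. Subtract $c$ from $\psi$ using Lemma 3.2. All the remaining edges now count in $\Delta(j,k)$. ∎

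### 3.3 Adding fluxes over consecutive intervals

For an integer $\ell\ge1$, put $h=L\ell$ and

$$\Gamma_\ell(\tau)=\sum_{a=0}^{L-1}J\big(\tau+ah,\tau+(a+1)h\big)-J(\tau,\tau+Lh).$$

This measures the failure of additivity when $L$ intervals are joined into one. The next lemma bounds it by nearby crossing weights.

**Lemma 3.4 (Near additivity).** *For every valuation, if $\tau\ge0$ and $\tau+L^2\ell+n\ell\le T$, then*

$$|\Gamma_\ell(\tau)|\le 2L\sum_{r=0}^{n\ell-1}\ \sum_{0\le i<i'\le L^2}\Delta(\tau+r+i\ell,\ \tau+r+i'\ell).$$

*Proof.* At each node $x$, rank the periods by decreasing $\mu_k(x)$, placing the earlier period first in a tie. For $j<k$, period $k$ precedes $j$ exactly when $\chi_{jk}(x)=1$.

Let $N=\{0,\dots,L^2\}$. Let $\pi_r(x)$ be the order on $N$ obtained by giving $i$ the rank of period $\tau+r+i\ell$ at $x$. Then $\pi_r(v')=\pi_{r+1}(v)$.

*Step 1: weights on subsets of $N$.* Work in the real vector space with one basis vector $[S]$ for each $S\subseteq N$. For an order $\pi=(i_1,\dots,i_{|N|})$, let $S_a=\{i_1,\dots,i_a\}$ be its initial segments, with $S_0=\emptyset$. For $z\in\mathbb R^N$, set

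$$A(\pi,z)=\sum_{a=1}^{|N|} z_{i_a}\big([S_a]-[S_{a-1}]\big).$$

This vector is linear in $z$ and is supported on the initial segments of $\pi$. Define

$$\nu_r=\sum_{v\in V}A\Big(\pi_r(v),\ \big(w_{\tau+r+i\ell}(v)\big)_{i\in N}\Big),\qquad 0\le r\le n\ell.$$

*Step 2: the weights change only through crossings.* Exchanging two adjacent elements $i,i'$ that follow an initial segment $S$ changes $A(\pi,z)$ by

$$\pm(z_i-z_{i'})\big([S\cup\{i\}]+[S\cup\{i'\}]-[S]-[S\cup\{i,i'\}]\big).$$

Any order can be turned into any other by adjacent exchanges, one for each pair on which the two disagree. Thus $\|A(\pi,z)-A(\pi',z)\|_1$ is at most four times the sum of $|z_i-z_{i'}|$ over those pairs.

Put $z^e=(q_{\tau+r+i\ell}(e))_{i\in N}$. By linearity and conservation at internal nodes,

$$\nu_{r+1}-\nu_r=\sum_{e=(s,t)}\big(A(\pi_r(t),z^e)-A(\pi_r(s),z^e)\big).$$

Consequently

$$\|\nu_{r+1}-\nu_r\|_1\le4\sum_{i<i'}\Delta(\tau+r+i\ell,\ \tau+r+i'\ell). \tag{3.1}$$

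*Step 3: certain sets cannot keep their weight.* Call $S$ *bad* if the sequence $\mathbf 1_S(0),\mathbf 1_S(L),\mathbf 1_S(2L),\dots,\mathbf 1_S(L^2)$ is not monotone. We claim that every bad $S$ has $\nu_r(S)=0$ for some $r\in\{0,\ell,\dots,n\ell\}$.

Otherwise, for each of these $n+1$ values of $r$, the set $S$ is an initial segment of $\pi_r(v)$ for some $v\in V$. Some position occurs twice. So $S$ is an initial segment of both $\pi_r(v)$ and $\pi_{r+p\ell}(v)$ for some $v$, $r$ and $1\le p\le n$.

Since $p$ divides $L$, the sequence $\mathbf 1_S(0),\mathbf 1_S(p),\dots,\mathbf 1_S(L^2)$ is not monotone either. Hence there are $i,i'\le L^2-p$ with

$$i\in S,\qquad i+p\notin S,\qquad i'\notin S,\qquad i'+p\in S.$$

In $\pi_{r+p\ell}(v)$, the element $i$ precedes $i'$. Therefore period $\tau+r+(i+p)\ell$ precedes period $\tau+r+(i'+p)\ell$ in the ranking at $v$. In $\pi_r(v)$, the element $i'+p$ precedes $i+p$, which ranks the same two periods in the opposite way. This contradiction proves the claim, and the claim gives

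$$\sum_{S\text{ bad}}|\nu_0(S)|\le\sum_{r=0}^{n\ell-1}\|\nu_{r+1}-\nu_r\|_1. \tag{3.2}$$

*Step 4: only bad sets affect additivity.* Let $f_{i,i'}(S)=|\mathbf 1_S(i)-\mathbf 1_S(i')|$. If $i$ precedes $i'$ in $\pi$, then $\langle A(\pi,z),f_{i,i'}\rangle=z_i-z_{i'}$. So for $j=\tau+i\ell<k=\tau+i'\ell$,

$$\langle\nu_0,f_{i,i'}\rangle=\sum_v\big(2\chi_{jk}(v)-1\big)\big(w_k(v)-w_j(v)\big)=2J(j,k).$$

It follows that $\Gamma_\ell(\tau)=\langle\nu_0,F\rangle$, where

$$F=\frac12\Big(\sum_{a=0}^{L-1}f_{aL,(a+1)L}-f_{0,L^2}\Big).$$

We have $0\le F\le L/2$, and $F$ vanishes on every set that is not bad. The lemma follows from (3.1) and (3.2). ∎

### 3.4 Combining the time scales

**Lemma 3.5 (A lasting flux is small).** *Fix a valuation and an interval $\{a,\dots,b\}\subseteq\{0,\dots,T-1\}$ of $R$ periods. Suppose that $\operatorname{Var}(a,b)\le\mathcal V$ and that $y_k\le Y$ for $a\le k\le b-L$. Suppose also that $J(k,k+L)\ge\theta$ for all these $k$, or that $J(k,k+L)\le-\theta$ for all of them. Then, for every $H=L^{m+1}\le R/4$ with integer $m\ge0$,*

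$$\theta\le\frac LH+\frac{8nL^4}{R}\Big(1+\frac{nHY}{L}+2H\mathcal V\Big).$$

*Proof.* For a lag $1\le h\le H$, put $B(h)=\sum_{k=a}^{b-h-1}\Delta(k,k+h)$. Summing Lemma 3.3(b) gives

$$B(h)\le J(b-h,b)-J(a,a+h)+2h\mathcal V.$$

By Lemma 3.3(a), this is at most $2+2h\mathcal V$. If $L$ divides $h$, then (2.1) and the triangle inequality also give $B(h)\le h(nY/L+2\mathcal V)$.

For $0\le j<m$, let $B_j$ be the maximum of $B(h)$ over $h\in\{L^j,2L^j,\dots,L^{j+2}\}$. Use the first bound for $j=0$ and the second for $j\ge1$. Since $\sum_{j<m}L^{j+2}\le2H$,

$$\sum_{j<m}B_j\le2\Big(1+\frac{nHY}{L}+2H\mathcal V\Big). \tag{3.3}$$

Let $\tau$ be one of the first $\lceil R/2\rceil$ periods of the interval. Joining intervals $L$ at a time gives the identity

$$\sum_{i=0}^{H/L-1}J\big(\tau+iL,\tau+(i+1)L\big)-J(\tau,\tau+H)
=\sum_{j=0}^{m-1}\ \sum_{i=0}^{H/L^{j+2}-1}\Gamma_{L^j}\big(\tau+iL^{j+2}\big). \tag{3.4}$$

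The left side has absolute value at least $\theta H/L-1$.

Apply Lemma 3.4 to each term on the right. Every period in the resulting crossing weights lies between $a$ and $\tau+2H-1\le b-1$. The bound for one term has $nL^j$ values of $r$ and at most $L^4$ pairs of indices. For a fixed $r$ and a fixed pair, the sum over $\tau$ is at most $B_j$.

The absolute value of the right side of (3.4), summed over $\tau$, is therefore at most

$$\sum_{j<m}\frac{H}{L^{j+2}}\cdot2L\cdot nL^j\cdot L^4B_j=2nL^3H\sum_{j<m}B_j.$$

Averaging over $\tau$ gives $\theta H/L-1\le(4nL^3H/R)\sum_{j<m}B_j$. Now apply (3.3). ∎

*Proof of Theorem 3.1.* Put

$$\mathcal V=\operatorname{Var}(\tau-W,\tau+W),\qquad \kappa=128n^2L^3,\qquad C'=520n^2L^5.$$

We first prove a local estimate. Let $R\ge1$ be an integer, and suppose that $k-R$, $k+R$ and $k+L$ lie in $[\tau-W,\tau+W]$. Let $Y\ge0$ bound $y_j$ for $k-R\le j\le k+R-L$. We claim that

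$$y_k\le\frac Y4+7L\mathcal V+\frac{C'}R. \tag{3.5}$$

If $R<\kappa L$, then $C'/R>2\ge y_k$. Otherwise let $H$ be the largest power of $L$ with $H\le R/\kappa$. Then $L\le H\le R/4$ and $H>R/(\kappa L)$.

Choose the valuation that Lemma 3.3(c) gives for the pair $(k,k+L)$. For $k-R<i\le k<i'\le k+R-L$, summing Lemma 3.3(b) yields

$$J(i',i'+L)-J(i,i+L)\ \ge\ \Delta(k,k+L)-2L\mathcal V\ \ge\ \frac{y_k}{2}-3L\mathcal V\ =:\ 2\theta.$$

So either $J(i',i'+L)\ge\theta$ for all such $i'$, or $J(i,i+L)\le-\theta$ for all such $i$. Lemma 3.5 applies to $\{k+1,\dots,k+R\}$ in the first case and to $\{k-R+1,\dots,k\}$ in the second. Hence

$$\begin{aligned}
y_k=6L\mathcal V+4\theta&\le6L\mathcal V+\frac{4L}H+\frac{32nL^4}R+32n^2L^3\frac HR\,Y+64nL^4\frac HR\,\mathcal V\\
&\le6L\mathcal V+\frac{512n^2L^5+32nL^4}{R}+\frac Y4+\frac{L\mathcal V}{2n}.
\end{aligned}$$

Since $nL\ge4$, this proves (3.5).

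It remains to remove $Y$. For $\tau-W\le k\le\tau+W-L$, put $r_k=W-|k-\tau|$, and let

$$Z=\max_k\ r_k\,(y_k-10L\mathcal V).$$

We have $Z\ge0$ because $r_{\tau-W}=0$. Let $k$ attain the maximum. If $r_k\le1$, then $Z\le2$.

Otherwise take $R=\lfloor r_k/2\rfloor\ge r_k/3$. Every $j$ with $k-R\le j\le k+R-L$ has $r_j\ge r_k/2$, so we may use $Y=10L\mathcal V+2Z/r_k$ in (3.5). This gives

$$y_k-10L\mathcal V\le\frac{Z}{2r_k}+\frac{3C'}{r_k}.$$

Multiplying by $r_k$ shows that $Z\le6C'$.

In both cases $Z\le C_n$. Since $r_\tau=W$, the theorem follows. ∎

## 4 Optimal Solution in Static Environment

Let $d_\tau=\min(\tau,T-1-\tau)$. In a static environment the drift is zero, so we can take $W=d_\tau$.

**Corollary 4.1.** *In a static environment, the canonical plan satisfies $\|q_{\tau+L}-q_\tau\|\le C_n/d_\tau$ whenever $d_\tau\ge L$.*

Because this bound does not depend on the rewards, it survives perturbation and gives an exact statement for a fleet of $M$ drivers. Call a plan *integral* if all its flows are multiples of $1/M$.

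**Theorem 4.2.** *Consider a static environment with finite $T$. Suppose that the capacities, $w_0$ and any prescribed $w_T$ are multiples of $1/M$. Then some plan that is best among integral plans satisfies*

$$q_{\tau+L}=q_\tau\qquad\text{whenever }d_\tau>C_nM.$$

*Proof.* Integral plans exist by the integrality of network flows, and there are finitely many. The reward of each is a polynomial in $\beta$ and the numbers $g(i/M|e)$. Distinct plans give distinct polynomials.

The parameter vectors with $\beta\in(0,1)$ and strictly concave sequences $(g(i/M|e))_i$ form an open set whose closure contains the given data. So we can perturb the data within this set until all integral plans have different rewards. If the perturbation is small enough, the best integral plan $q$ is also best for the original data.

Interpolate the perturbed rewards linearly, and split each edge into parallel edges of capacity $1/M$, one for each linear piece. The resulting linear flow problem has integral vertices. Every optimal plan is therefore a convex combination of optimal integral plans.

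Thus $q$ is the unique optimum of the perturbed problem, and so it is canonical. If $d_\tau>C_nM$, Corollary 4.1 gives $\|q_{\tau+L}-q_\tau\|<1/M$, and integrality forces equality. ∎

For fixed $n$ the fleet has on the order of $M^{n-1}$ configurations. Even so, the period is independent of $M$ and the transients are linear in $M$.

## 5 Optimal Solution in Dynamic Environment

When demand drifts, a longer window reduces the first term of Theorem 3.1 and increases the second. Balancing the two gives the square-root law.

**Theorem 5.1.** *The canonical plan has the following properties.*

*(a) If $\delta_k\le\delta$ for all $k$ and $d_\tau\ge L$, then*

$$\|q_{\tau+L}-q_\tau\|\le C_n\Big(\frac1{d_\tau}+2\sqrt\delta\Big).$$

*(b) If $L<T<\infty$ and $\mathcal V=\operatorname{Var}(0,T-1)$, then*

$$\sum_{\tau=0}^{T-1-L}\|q_{\tau+L}-q_\tau\|=O_n\big(\log T+\sqrt{T\mathcal V}\big).$$

*Proof.* (a) For $\delta=0$ take $W=d_\tau$, and for $\delta>1$ use (2.1). Otherwise put $W_0=\max(L,\lceil\delta^{-1/2}\rceil)$ and $W=\min(W_0,d_\tau)$. The first term of Theorem 3.1 is at most $C_n(1/d_\tau+\sqrt\delta)$. The second is at most

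$$20L(L+\delta^{-1/2})\,\delta\le40L^2\sqrt\delta\le C_n\sqrt\delta.$$

(b) The periods with $d_\tau<L$ contribute at most $4L$. For $\mathcal V=0$ sum part (a) over the other periods, and for $\mathcal V\ge T$ use (2.1).

Otherwise put $W_0=\max(L,\lceil\sqrt{T/\mathcal V}\,\rceil)$, and apply Theorem 3.1 with $W=\min(W_0,d_\tau)$. Each $\delta_k$ occurs in at most $2W_0$ windows. The total is therefore at most

$$4L+2C_n(1+\ln T)+C_nT/W_0+20LW_0\mathcal V.$$

Finally, $T/W_0\le\sqrt{T\mathcal V}$ and $W_0\mathcal V\le(L+1)\sqrt{T\mathcal V}$. ∎

## 6 Characterization of the worst case

**Theorem 6.1.** *For every $n\ge2$ and $\beta\in(0,1]$, there are instances of each of the following kinds, each with a unique optimal plan.*

*(a) For any positive lag $h$ not divisible by $L$: static instances with arbitrarily long horizons and $\|q_{\tau+h}-q_\tau\|\ge1$ for all $\tau<T-h$.*

*(b) For any finite $T>L$: a static instance with $y_\tau\ge L/T$ for all $\tau<T-L$, whose optimal plan is integral for $M=T$.*

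*(c) For any integer $P\ge2$: instances with arbitrarily long horizons and drift $\delta_k=\delta=P^{-2}$, in which $y_\tau\ge\frac L2\sqrt\delta$ for a long-run fraction of periods that tends to $1/2$ as $P\to\infty$.*

So no smaller lag works, the exponents in Theorem 5.1(a) are optimal, and Theorem 4.2 needs transients linear in $M$.

*Proof.* In every instance a period is one step and $w_T$ is free. A ride earns $1$, idling earns $0$, and any empty move has a positive cost. All drivers start at a position $a$.

(a) Choose $p\le n$ that does not divide $h$. Place one unit of requests on each route of a directed $p$-cycle through $a$, and none elsewhere. The unique optimum sends the whole fleet around the cycle. The fleet is at different positions in periods $\tau$ and $\tau+h$.

(b) In each period, offer requests of volume $1/T$ from $a$ to a second position $b$. The unique optimum serves them all and makes no empty move. Then $w_k(a)=1-k/T$, so $y_\tau\ge|w_{\tau+L}(a)-w_\tau(a)|=L/T$.

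(c) Let $\zeta_k$ be the sequence of period $4P$ that moves in unit steps from $0$ up to $P$, down to $-P$, and back to $0$. Offer volume $\max(\zeta_k,0)/P^2$ from $a$ to $b$, and volume $\max(-\zeta_k,0)/P^2$ from $b$ to $a$. The drift is exactly $P^{-2}$.

Each half-wave has total volume one. So all requests can be served without empty moves, and this is the unique optimum. Hence

$$y_\tau\ge|w_{\tau+L}(a)-w_\tau(a)|=P^{-2}\,|\zeta_\tau+\dots+\zeta_{\tau+L-1}|.$$

This is at least $L/(2P)$ whenever $|\zeta_k|\ge P/2$ for all $\tau\le k<\tau+L$. That happens for a fraction $1/2-O(L/P)$ of the periods. ∎

### 6.1 Economic interpretation

Instance (c) explains the square root. An imbalance between inbound and outbound rides that grows by $\delta$ per period reaches size $\delta W$ after $W$ periods. By then it has moved about $\delta W^2$ drivers. The fleet runs out when $W\approx\delta^{-1/2}$, at which point the imbalance is about $\sqrt\delta$.

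Theorem 5.1 shows that this simple mechanism is the worst case, up to a factor depending on $n$. Apart from cycles whose period divides $L$, and away from the ends of the horizon, no combination of foresight, discounting and ironed demand makes the canonical plan change faster.

### 6.2 Insights for applications

*1. Scale.* The parameter $n$ counts only the positions available between periods. If a period is a day and vehicles spend the night at one of three depots, then $L=6$, however finely the city and the day are divided. If drivers can stop anywhere, $L=e^{\Theta(n)}$ is very large and the result is mainly structural. Theorem 6.1(b) shows that the constant must be at least of order $L$. We have not determined its exact order.

*2. Quantities and prices.* Our bounds concern the flows of drivers and rides, and drift is measured in the same units. Changes in request volumes enter the bound directly. A small change in costs or values, however, can move a response across a whole linear piece, and it then counts as a large drift. Turning our bounds into bounds on posted prices requires an additional assumption on the slope of demand.
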